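# A hybrid steepest descent algorithm with optimal convergence rates for variational inequalities over the common fixed points of infinitely many nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study strongly monotone Lipschitzian variational inequalities over the nonempty common fixed point set of infinitely many nonexpansive mappings on a Hilbert space. Work is measured by the number $N$ of evaluations of individual mappings. Every such problem has a concave regularity modulus $\psi$ on a suitable ball of radius $R$. We give a strongly convergent hybrid steepest descent algorithm that does not use $\psi$ and has error $O(r_N)$, where $r_N^2=R\psi(r_N/\sqrt N)$. In a separable infinite-dimensional space, and for every $\psi$ with $\psi(t)\ge 13t$, no deterministic or randomized method has a better worst-case order, even if only two of the mappings differ from the identity. The convergence results also cover boundedly Lipschitzian operators with a feasible starting point, demiclosed quasi-nonexpansive mappings, and strict pseudo-contractions.

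**Key–Words:** Hilbert space, common fixed point, variational inequality, hybrid steepest descent algorithm, error bound, optimal convergence rate

## 1 Introduction

Throughout, $H$ is a real Hilbert space, and $T_k:H\to H$ $(k\ge1)$ are mappings with $C=\bigcap_{k\ge1}Fix(T_k)\ne\emptyset$. Given $F:H\to H$, the problem $VI(C,F)$ asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

We use the following terms.

(i) $F$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

(ii) $F$ is *boundedly Lipschitzian* if it is Lipschitzian on each bounded set.

(iii) $T$ is a *$\nu$-strict pseudo-contraction*, where $0\le\nu<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+\nu\|(I-T)x-(I-T)y\|^2$ for all $x,y$. It is *nonexpansive* if this holds with $\nu=0$.

Yamada's hybrid steepest descent method [15] solves (1) for finitely many nonexpansive mappings. For an infinite family, He and Sun [7] took positive weights $\omega_k$ with sum one and the scheme

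$$x_{n+1}=\lambda_n(I-\mu F)x_n+(1-\lambda_n)L_nx_n,\qquad L_n=\frac{\sum_{k\le n}\omega_kT_k}{\sum_{k\le n}\omega_k}.\tag{2}$$

**Theorem 1** (see [7, Theorems 17 and 19]) *Let the $T_k$ be nonexpansive and let $F$ be $\eta$-strongly monotone. Suppose that one of the following holds:*

*(a) $F$ is $L$-Lipschitzian, $0<\mu<2\eta/L^2$ and $x_0\in H$;*

*(b) $F$ is boundedly Lipschitzian, $x_0\in C$ and $0<\mu<\eta/L^2$, where $L$ is a Lipschitz constant of $F$ on the closed ball with center $x_0$ and radius $2\|Fx_0\|/\eta$.*

*Let $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$, and suppose that $\sum|\lambda_{n+1}-\lambda_n|<\infty$ or $\lambda_n/\lambda_{n+1}\to1$. Then (2) converges strongly to $x^*$.*

The purpose of $L_n$ was to reduce computational work, but Theorem 1 gives no bound on that work.

For finitely many constraints, rates are known under error bounds. Pang [12] obtained the error $O(n^{-1/2})$ for a generalized Haugazeau method under a linear error bound, and proved a lower bound within a model of Haugazeau-type methods. Barros, Guigues, Behling and Santos [1] obtained the exponent $\gamma/(4-2\gamma)$ for Halpern-type best approximation in finite dimensions under a Hölder error bound of order $\gamma$. The closest result for infinite families is due to Sulaver. We state its fixed point case.

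**Theorem 2** (see [13, Theorem 5.2]) *Let $f$ be a contraction and let $W_n$ be the $W$-mapping of the nonexpansive mappings $T_1,\dots,T_{m_n}$, with fixed parameters in $(0,1)$ and $m_n\to\infty$. Let $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)W_nx_n$, where $\alpha_n=a/(n+a)$ and $a$ is sufficiently large. Suppose that, for some $\gamma\in(0,1]$,*

$$\operatorname{dist}(x,C)\le c\Big(\sum_{k\le m_n}\omega_{n,k}\|x-T_kx\|^2\Big)^{\gamma/2}+O(n^{-\gamma/(2-\gamma)})$$

*on a bounded set containing the iterates, with the weights $\omega_{n,k}$ defined in [13, (3.5)]. Then $\|x_n-x^*\|=O(n^{-\gamma/(4-2\gamma)})$, where $x^*$ solves $VI(C,I-f)$.*

Here, as in (2), the cost of one iteration tends to infinity. In this paper we count evaluations of individual mappings, and study

$$x_{n+1}=Q_{b_n}(x_n-\mu\lambda_nFx_n).\tag{3}$$

The mapping $Q_b$, defined in Section 2, is explicit. It uses $O(b)$ evaluations, stores a bounded number of vectors, and involves no summable weights. We prove the following.

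1. Under (a) or (b) of Theorem 1, scheme (3) converges strongly whenever $0<\lambda_n\le1$, $\sum\lambda_n=\infty$ and $b_n\to\infty$.
2. Every such problem has a modulus $\psi$; no error bound needs to be assumed. One choice of parameters, independent of $\psi$, gives the error $O(r_N)$ after $N$ evaluations of the $T_k$ and $O(\log N)$ evaluations of $F$ (Theorem 10).
3. If $H$ is separable and infinite-dimensional and $\psi(t)\ge13t$, this worst-case order is optimal among all methods, already for two mappings (Theorem 12 and Corollary 13).

Thus, for a given modulus, infinitely many mappings cost only a constant factor more than two. In the Hölder case we get the exponent of [1, 13] per evaluation instead of per iteration, and we show that no method improves it. The worst-case exponent of (2) is at most half as large (Remark 14). Optimality refers to the dependence on $N$ and $\psi$. We do not claim it for the dependence on $L/\eta$.

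Several ingredients are borrowed. The elementary step of $Q_b$ is Haugazeau's [6]. See [3] for its use with countably many constraints and [4] for outer approximation methods for (1). General regularity moduli appear in [8, 9]. The lower bound uses the resisting oracle technique of [11], with decreasing offsets in the manner of [10]. The main new ingredients are the schedule by which $Q_b$ tests the mappings and the nonexpansive examples with a prescribed modulus.

We write $\rightharpoonup$ for weak convergence and $P_K$ for the metric projection onto $K$.

## 2 Preliminaries

We work under two assumptions.

**(A1)** For all $k$, $x\in H$ and $z\in C$, we have $\|T_kx-z\|\le\|x-z\|$. Moreover, $y_i\rightharpoonup y$ and $y_i-T_ky_i\to0$ imply $T_ky=y$.

**(A2)** $F$ is strongly monotone, $\mu>0$ and $0<\tau<1$. There is a closed ball $B\ni x_0$, with center $p\in C$ and radius $R>0$, such that $G=I-\mu F$ maps $B$ into itself and is $(1-\tau)$-Lipschitzian on $B$.

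These cover Theorem 1. Nonexpansive mappings satisfy (A1) by the demiclosedness principle [5]. For (A2), put $\tau=\mu(2\eta-\mu L^2)/2$. Wherever $F$ is $L$-Lipschitzian,

$$\|Gx-Gy\|^2\le(1-2\tau)\|x-y\|^2\le(1-\tau)^2\|x-y\|^2.$$

Hence $G(B)\subset B$ as soon as $\mu\|Fp\|\le\tau R$. In case (a), take any $p\in C$ and $R$ large. In case (b), take $p=x_0$ and $R=2\|Fx_0\|/\eta$, leaving aside the trivial case $Fx_0=0$.

Define

$$d_k(x)=\tfrac12\|x-T_kx\|,\qquad \rho(x)=\sup_{k\ge1}\frac{d_k(x)}{\sqrt k},\qquad E_k(x)=\{z:\|z-T_kx\|\le\|z-x\|\}.$$

**Lemma 3** (see [14]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\delta_n\to0$. Then $a_n\to0$.*

**Lemma 4** *Assume (A1) and (A2). Then $C$ is closed and convex, $C\subset E_k(x)$, and $d_k(x)=\operatorname{dist}(x,E_k(x))\le\operatorname{dist}(x,C)$. Problem (1) has a unique solution $x^*$. It lies in $B$, and $g:=-\mu Fx^*$ satisfies $\|g\|\le R$.*

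**Proof:** The set $E_k(x)$ is either $H$ or the closed half-space bounded by the bisector of $x$ and $T_kx$. It contains $C$ by (A1). Since $z\in E_k(z)$ forces $T_kz=z$, we have $C=\bigcap_{k,x}E_k(x)$. This proves the first assertions.

The contraction $P_CG$ maps $B$ into itself, and its fixed point solves (1). Uniqueness follows from strong monotonicity. Finally, $\|g\|=\operatorname{dist}(Gx^*,C)\le\|Gx^*-p\|\le R$. ∎

A *gauge* is a continuous concave function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(t)\ge t$. A gauge is nondecreasing, and $\psi(t)/t$ is nonincreasing. So $\psi(s)/s^2$ decreases strictly from $\infty$ to $0$, and for real $b>0$ we may define $s_b,r_b>0$ by

$$bs_b^2=R\psi(s_b),\qquad r_b=r_b(\psi)=\sqrt b\,s_b.\tag{4}$$

For a Hölder gauge $\psi(t)=\alpha(t+t^\gamma)$, with $\alpha\ge1$ and $0<\gamma\le1$, the number $r_N$ has exact order $N^{-\gamma/(4-2\gamma)}$.

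**Lemma 5** *As $b\to\infty$, $r_b$ is nonincreasing and tends to $0$. The quantity $\sqrt b\,r_b$ is nondecreasing and at least $R$. For $a\ge1$, we have $r_{b/a}\le\sqrt a\,r_b$ and $r_b(a\psi)\le a\,r_b(\psi)$.*

**Proof:** We have $s_b\downarrow0$, $r_b^2=R\psi(s_b)$ and $\sqrt b\,r_b=R\psi(s_b)/s_b$. These give everything but the last inequality, which follows from $r_b(a\psi)=\sqrt a\,r_{b/a}(\psi)$. ∎

We call a gauge $\psi$ a *modulus* of the problem if, for all $x\in B$ and $t>0$,

$$d_k(x)\le t\sqrt k\ \text{ for all }k\le(\psi(t)/t)^2\quad\Longrightarrow\quad\langle Fx^*,x^*-x\rangle\le\|Fx^*\|\psi(t).\tag{5}$$

**Lemma 6** *Assume (A1) and (A2).*

*(i) The problem has a modulus.*

*(ii) A gauge $\psi$ is a modulus whenever*

$$\operatorname{dist}(x,C)\le\psi(\rho(x)),\quad\forall x\in B.\tag{6}$$

**Proof:** (i) If $Fx^*=0$, every gauge is a modulus. Otherwise let $\omega(t)$ be the supremum of $\langle Fx^*,x^*-x\rangle/\|Fx^*\|$ over those $x\in B$ with $d_k(x)\le t\sqrt k$ for all $k\le1/t$. Then $0\le\omega\le2R$.

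If $t_i\to0$ and $y_i$ is admissible for $t_i$, every weak cluster point of $\{y_i\}$ lies in $C$ by (A1). By (1), it follows that $\omega(t)\to0$ as $t\to0$. Choose $\delta_i>0$ with $\omega\le1/i$ on $(0,\delta_i]$, and set

$$\psi(t)=t+\sqrt t+\inf_{i\ge1}\big(1/i+2Rt/\delta_i\big).$$

This is a gauge with $\psi\ge\omega$ and $(\psi(t)/t)^2\ge1/t$. Hence (5) holds.

(ii) Let $x$ satisfy the premise of (5), and suppose that $D:=\operatorname{dist}(x,C)>\psi(t)$. Let $k_0$ be the least integer greater than $(\psi(t)/t)^2$, and put $t'=\max\{t,D/\sqrt{k_0}\}$. Since $d_k(x)\le D$ for all $k$, we have $\rho(x)\le t'<Dt/\psi(t)$. Then

$$D\le\psi(t')\le t'\psi(t)/t<D,$$

a contradiction. So $D\le\psi(t)$, and (1) gives $\langle Fx^*,x^*-x\rangle\le\langle Fx^*,P_Cx-x\rangle\le\|Fx^*\|\psi(t)$. ∎

For example, a bound $\operatorname{dist}(x,C)\le c(\sum_k\omega_k\|x-T_kx\|^2)^{\gamma/2}$ on $B$ with $\sum k\omega_k<\infty$ implies (6) with a Hölder gauge of order $\gamma$.

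We now define $Q_bv$ for $v\in B$ and real $b\ge1$. Fix any scale $\sigma>0$. The computation maintains a current point $h$, initially $h=v$. Put

$$V(h)=\{z:\langle v-h,z-h\rangle\le0\}.$$

A *cut with index $k$* replaces $h$ by $h^+=P_{V(h)\cap E_k(h)}v$. This projection onto two half-spaces has a closed form [2, Corollary 29.25].

For $j\ge0$, let

$$t_j=2^{-j}\sigma/\sqrt b,\qquad K_j=4^{-j}b.$$

*Level $j$* is the following procedure. Evaluate $T_kh$ for $k=1,2,\dots,\lfloor K_j\rfloor$ in order. At the first $k$ with $d_k(h)>t_j\sqrt k$, make a cut with index $k$ and start again from $k=1$. The level is completed when a whole pass makes no cut.

To compute $Q_bv$:

1. Run level $0$ to completion.
2. Continuing from the current point, run the levels $j=1,2,\dots$ with $K_j\ge1$ in order. Abandon this stage as soon as it has used at least $2b$ evaluations.
3. Return the current point.

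The finer levels use smaller tolerances but test fewer mappings. This is what avoids a logarithmic loss when $\psi$ is unknown. Put

$$\Lambda=\max\{8,\sigma/R\},\qquad c_0=4+R^2/\sigma^2,\qquad c_1=4\max\{\Lambda,\Lambda^2R^2/\sigma^2\}.$$

**Lemma 7** *Assume (A1) and (A2). Every current point $h$ lies in $B$ and satisfies*

$$\|h-z\|^2+\|v-h\|^2\le\|v-z\|^2,\quad\forall z\in C.\tag{7}$$

*If $\|v-h\|^2$ increases by $\Delta$ during level $j$, completed or not, then that level uses at most $K_j+\Delta/t_j^2$ evaluations. The computation of $Q_bv$ uses between $\lfloor b\rfloor$ and $c_0b$ evaluations.*

**Proof:** Initially $V(h)=H$. If $C\subset V(h)$, then $h^+$ is defined, and the characterization of projections gives $C\subset V(h)\cap E_k(h)\subset V(h^+)$. So $C\subset V(h)$ always.

Expanding the square shows that the inequality in (7) holds for every $z\in V(h)$. Taking $z=p$ gives $h\in B$ and $\|v-h\|\le R$. Taking $z=h^+$, a cut with index $k$ at level $j$ gives

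$$\|v-h^+\|^2-\|v-h\|^2\ge\|h^+-h\|^2\ge d_k(h)^2>kt_j^2.$$

The pass ending in this cut used $k$ evaluations. Only the last pass of a level can end without a cut, and it uses at most $K_j$ evaluations. This proves the bound for one level.

In particular, level $0$ is completed, and it uses between $\lfloor b\rfloor$ and $b+bR^2/\sigma^2$ evaluations. The second stage uses at most $2b+1\le3b$. ∎

**Lemma 8** *Assume (A1) and (A2), and let $\psi$ be any modulus. For $v\in B$, $b\ge1$ and $0<\lambda\le1$,*

$$\|Q_bv-x^*\|^2\le\|v-x^*-\lambda g\|^2+c_1\lambda r_b^2.\tag{8}$$

**Proof:** Put $u=v-x^*-\lambda g$ and

$$\Phi(h)=\|v-x^*\|^2-\|v-h\|^2-\|u\|^2.$$

By (7), $\|h-x^*\|^2\le\|u\|^2+\Phi(h)$, so it suffices to show that $\Phi(Q_bv)\le c_1\lambda r_b^2$. Each cut decreases $\Phi$. We may therefore assume that $\Phi>0$ throughout the computation. Expanding the squares gives

$$\Phi(h)=2\lambda\langle g,h-x^*\rangle-\|u-(h-x^*)\|^2\le2\lambda\langle g,h-x^*\rangle.\tag{9}$$

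Write $s=s_b$. If $t_0<\Lambda s$, then $\sigma<\Lambda r_b$, and (9) gives

$$\Phi(Q_bv)\le4\lambda R^2\le4\lambda(\Lambda R/\sigma)^2r_b^2.$$

Otherwise choose $J\ge0$ with $\Lambda s\le t_J<2\Lambda s$. For $j\le J$,

$$1\le\frac{\psi(t_j)}{t_j}\le\frac{\psi(s)}s=\frac{bs}R\le\frac{bt_j}\sigma=\sqrt{K_j}.$$

Thus $K_j\ge1$, and when level $j$ is completed, the premise of (5) holds for $h$ and $t_j$. At that moment, (9) and $\|g\|\le R$ give

$$\Phi(h)\le2\lambda R\psi(t_j)\le2\lambda bst_j.\tag{10}$$

Consequently, if level $j$ with $1\le j\le J$ is started, it starts with $\Phi\le2bst_{j-1}=4bst_j$. Since $\Phi$ stays positive, Lemma 7 bounds its cost by $K_j+4bs/t_j$. Now

$$\sum_{j=1}^J\Big(K_j+\frac{4bs}{t_j}\Big)\le\frac b3+\frac{8bs}{t_J}\le\frac{4b}3<2b.$$

So level $J$ is completed before the computation can be abandoned. By (10),

$$\Phi(Q_bv)\le2\lambda bst_J\le4\lambda\Lambda bs^2=4\lambda\Lambda r_b^2.\qquad∎$$

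The last lemma supplies the examples for the lower bound. Let $f,e_0,\dots,e_n$ be orthonormal in a Hilbert space, and let $\kappa\ge1$, $\beta>0$ and $D=2n\beta/\kappa^2$. Put $M_0=0$ and, for $1\le j\le n$,

$$\xi_j=(2-j/n)\beta,\qquad q_j=e_0+\kappa e_j,$$

$$\ell_j(x)=D+\xi_j-\langle x,q_j\rangle,\qquad M_j(x)=\max\{M_{j-1}(x),\ell_j(x)\}.$$

For $1\le i\le n$, define

$$A_ix=\Big(\langle x,f\rangle+\frac{M_i(x)}\kappa\Big)f-\frac1{\kappa^2}\sum_{j=1}^i\big(M_j(x)-M_{j-1}(x)\big)q_j,$$

$$Y_i=\{x:\ \langle x,f\rangle=0,\ \langle x,e_0\rangle\ge D,\ \langle x,e_j\rangle\ge-\beta/\kappa\ \ (1\le j\le i)\}.$$

These do not involve $e_{i+1},\dots,e_n$. Write $A=A_n$, $Y=Y_n$ and

$$Z=\{x\in Y:Ax=0\}=\{x\in Y:M_n(x)=0\}.$$

**Lemma 9** *(i) Each $I-\frac13A_i$ is nonexpansive.*

*(ii) With $w=\operatorname{dist}(x,Y)$, we have $\operatorname{dist}(x,Z)\le w+\min\{\kappa(\|Ax\|+w),\,3\beta\}$.*

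*(iii) $P_Z0=\bar x:=De_0+\kappa^{-1}\sum_{j=1}^n\xi_je_j$.*

*(iv) If $|\langle x,e_j\rangle|\le\beta/(2n\kappa)$ for $i\le j\le n$, then $Ax=A_ix$ and $P_Yx=P_{Y_i}x$.*

**Proof:** (i) Put $\alpha_j=M_j-M_{j-1}$, and let $\Delta$ denote the difference of values at two given points. At each point, $\alpha_j$ and $M_j-\ell_j$ are nonnegative and have product zero. Hence $\Delta\alpha_j\,\Delta(M_j-\ell_j)\le0$, and

$$\sum_{j\le i}\Delta\alpha_j\,\Delta\ell_j\ge\sum_{j\le i}\Delta\alpha_j\,\Delta M_j=\tfrac12(\Delta M_i)^2+\tfrac12\sum_{j\le i}(\Delta\alpha_j)^2.$$

Set $y=\langle\Delta x,f\rangle$, $m=\Delta M_i/\kappa$ and $S=\kappa^{-2}\sum_{j\le i}(\Delta\alpha_j)^2$. Since $\langle\Delta x,q_j\rangle=-\Delta\ell_j$,

$$\langle\Delta A_i,\Delta x\rangle\ge(y+m)y+\tfrac12m^2+\tfrac12S=\tfrac12\big[(y+m)^2+y^2+S\big].$$

Using $\kappa\ge1$ and $m^2\le2(y+m)^2+2y^2$, we get

$$\|\Delta A_i\|^2=(y+m)^2+m^2/\kappa^2+S\le3(y+m)^2+2y^2+S\le6\langle\Delta A_i,\Delta x\rangle.$$

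This is equivalent to (i).

(ii) Let $x'=P_Yx$. Then $x'+M_n(x')e_0\in Z$ and $M_n(x')\le3\beta$. The projection $P_Y$ decreases none of the coordinates along $e_0,\dots,e_n$, so also

$$M_n(x')\le M_n(x)=\kappa\big(\langle Ax,f\rangle-\langle x,f\rangle\big)\le\kappa(\|Ax\|+w).$$

(iii) We have $\bar x\in Z$ and $\ell_j(\bar x)=0$ for all $j$. So every $x\in Z$ satisfies $\langle e_0,x-\bar x\rangle\ge0$ and $\langle q_j,x-\bar x\rangle\ge0$. Moreover,

$$\bar x=\Big(D-\kappa^{-2}\sum_j\xi_j\Big)e_0+\kappa^{-2}\sum_j\xi_jq_j$$

has nonnegative coefficients. Hence $\langle\bar x,x-\bar x\rangle\ge0$ on $Z$.

(iv) For $j>i$, we have $\ell_j(x)-\ell_i(x)\le-\beta/n+\beta/n=0$. Thus $M_j(x)=M_i(x)$. Also $\langle x,e_j\rangle\ge-\beta/\kappa$, so $P_Y$ leaves this coordinate unchanged. ∎

## 3 Main results

Our first theorem gives strong convergence and its rate.

**Theorem 10** *Assume (A1) and (A2), fix $\sigma>0$, and define $\{x_n\}$ by (3) with $0<\lambda_n\le1$ and $b_n\ge1$.*

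*(i) If $\sum\lambda_n=\infty$ and $b_n\to\infty$, then $x_n\to x^*$ strongly.*

*(ii) Take $\lambda_n=1$ and $b_n=(1+\tau)^n$. For $N\ge1$, let $z_N$ be the last iterate completed within $N$ evaluations of the $T_k$. Then, for every modulus $\psi$ of the problem,*

$$\|z_N-x^*\|\le\frac{2\sqrt{c_0c_1}}{\tau}\,r_N(\psi).\tag{11}$$

*The constant is at most $72/\tau$ if $\sigma=R$. Computing $z_N$ takes at most $1+\log(2N)/\log(1+\tau)$ evaluations of $F$.*

**Proof:** *Step 1. The basic recursion.* By Lemma 6 there is a modulus $\psi$; fix any one. Put $v_n=(1-\lambda_n)x_n+\lambda_nGx_n$. By (A2), Lemma 7 and induction, $x_n$ and $v_n$ lie in $B$. Also

$$v_n-x^*-\lambda_ng=(1-\lambda_n)(x_n-x^*)+\lambda_n(Gx_n-Gx^*).$$

With $a_n=\|x_n-x^*\|^2$, Lemma 8 therefore gives

$$a_{n+1}\le(1-\tau\lambda_n)^2a_n+c_1\lambda_nr_{b_n}^2.\tag{12}$$

Part (i) follows from Lemmas 3 and 5.

*Step 2. The error in terms of $b_n$.* Take the parameters in (ii). Multiplying (12) by $b_{n+1}$ gives

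$$b_{n+1}a_{n+1}\le(1-\tau)b_na_n+2c_1b_nr_{b_n}^2.$$

By Lemma 5, $b_nr_{b_n}^2$ is nondecreasing and at least $R^2$. Since $b_0a_0\le4R^2$, induction yields

$$a_n\le(2c_1/\tau)\,r_{b_n}^2.\tag{13}$$

*Step 3. The number of evaluations.* Let $z_N=x_n$. Since $x_{n+1}$ is not completed within $N$ evaluations, Lemma 7 gives

$$N<c_0\sum_{i=0}^nb_i\le(2c_0/\tau)\,b_n.$$

By Lemma 5, $r_{b_n}^2\le(2c_0/\tau)r_N^2$. Together with (13), this proves (11). For $\sigma=R$ we have $c_0=5$ and $c_1=256$.

Finally, $x_n$ requires $n$ values of $F$, and $N\ge\lfloor b_{n-1}\rfloor\ge b_{n-1}/2$ when $n\ge1$. ∎

The algorithm uses neither $\psi$ nor $R$. For the common fixed point of minimum norm, a single application of $Q_b$ suffices.

**Corollary 11** *Assume (A1). Let $F=I$, let $B$ have center $P_C0$ and positive radius $R\ge\|P_C0\|$, and let $\psi$ be a modulus. Then $Q_b0$ uses at most $c_0b$ evaluations, and $\|Q_b0-P_C0\|\le\sqrt{c_1}\,r_b$.*

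**Proof:** Assumption (A2) holds with $\mu=1$ and $x_0=0$, and $g=-x^*$. Apply Lemmas 7 and 8 with $v=0$ and $\lambda=1$. ∎

We turn to lower bounds. In its $j$th *call*, a method chooses any $y_j\in H$ and receives all the values $T_ky_j$, $k\ge1$. A call thus gives at least as much information as one evaluation. After $N$ calls the method outputs $z_N$.

The points $y_{N+1}$ and $z_N$ may be arbitrary functions of the first $N$ answers. A randomized method may also use a random seed, and its rules are then assumed measurable. The method may know $F$, $R$ and $\psi$.

**Theorem 12** *Let $H$ be separable and infinite-dimensional, let $\psi$ be a gauge, and let $R>0$ and $0<\varepsilon<1$. Let $\theta_m\ge0$ satisfy $0<\sum_{m\ge1}\theta_m^2\le1$. For every deterministic or randomized method there are nonexpansive mappings $T_1,T_2$ such that, with $T_k=I$ for $k\ge3$ and $F=I$:*

*(i) $C\ne\emptyset$ and $\|x^*\|\le R$;*

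*(ii) $\operatorname{dist}(x,C)\le13\psi(\rho(x))$ for all $x\in H$;*

*(iii) with probability at least $1-\varepsilon$,*

$$\|z_N-x^*\|\ge\frac{\theta_m}{16}\min\{r_m(\psi),R\}\quad\text{for all }m\ge N\ge1.$$

**Proof:** *Step 1. The mappings.* Let $m$ range over the indices with $\theta_m>0$. Write $H=\bigoplus_mH^{(m)}$ with infinite-dimensional orthogonal summands, and put $\bar r_m=\min\{r_m,R\}$. In $H^{(m)}$ use the construction of Lemma 9 with

$$n=2m,\qquad\kappa_m=\frac{\sqrt m\,\bar r_m}R,\qquad\beta_m=\frac{\theta_m\bar r_m^2}{8R}.$$

We mark its objects, and the components of vectors, by the superscript $(m)$. The orthonormal vectors will be chosen in Step 3. Steps 1 and 2 hold for any choice.

By Lemma 5, $\kappa_m\ge1$. Also $D^{(m)}=\theta_mR/2$ and $\beta_m/\kappa_m=\theta_m\bar r_m/(8\sqrt m)$. Hence

$$\|\bar x^{(m)}\|^2\le\theta_m^2\big(R^2/4+\bar r_m^2/8\big)\le\theta_m^2R^2.$$

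Define

$$T_1=\bigoplus_m\big(I-\tfrac13A^{(m)}\big),\qquad T_2=\bigoplus_mP_{Y^{(m)}}.$$

Each summand is nonexpansive and fixes $\bar x^{(m)}$, and these points have square-summable norms. So $T_1$ and $T_2$ are well defined and nonexpansive on $H$. We have $C=\{x:x^{(m)}\in Z^{(m)}\text{ for all }m\}$ and $x^*=\sum_m\bar x^{(m)}$. This proves (i).

*Step 2. The error bound.* Let $\rho=\rho(x)$. If $\rho=0$, then $x\in C$, so assume $\rho>0$. Put $w_m=\operatorname{dist}(x^{(m)},Y^{(m)})$ and $u_m=\|A^{(m)}x^{(m)}\|$. Then

$$\|(w_m)\|_{\ell^2}=2d_2(x)\le3\rho,\qquad\|(u_m)\|_{\ell^2}=6d_1(x)\le6\rho.$$

By (4), $\kappa_m\le\psi(s_m)/s_m$ and $3\beta_m\le\theta_m\psi(s_m)$. If $s_m\ge\rho$, the first inequality gives $\kappa_m\le\psi(\rho)/\rho$. If $s_m<\rho$, the second gives $3\beta_m\le\theta_m\psi(\rho)$. In both cases, Lemma 9(ii) yields

$$\operatorname{dist}(x^{(m)},Z^{(m)})\le w_m+\frac{\psi(\rho)}\rho(u_m+w_m)+\theta_m\psi(\rho).$$

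Taking $\ell^2$-norms, $\operatorname{dist}(x,C)\le3\rho+9\psi(\rho)+\psi(\rho)\le13\psi(\rho)$.

*Step 3. The choice of vectors.* In each $H^{(m)}$ fix orthonormal vectors $f^{(m)},e_0^{(m)}$, and an infinite orthonormal sequence of candidates orthogonal to both. We choose the nonrandom vectors $e_j^{(m)}$ by induction on $j$, while defining a simulated run of the method.

At stage $j$, the first $j-1$ calls have been answered. Hence the random vectors $y_1,\dots,y_j$ and $z_1,\dots,z_{j-1}$ are defined. Their inner products with the candidates tend to zero for every seed, and so in probability. For each $m$ with $2m\ge j$, we can therefore choose an unused candidate $e_j^{(m)}$ such that

$$|\langle y,e_j^{(m)}\rangle|\le\frac{\beta_m}{4m\kappa_m}\quad\text{for all }y\in\{y_1,\dots,y_j,z_1,\dots,z_{j-1}\}\tag{14}$$

holds with probability at least $1-\varepsilon2^{-m-j}$.

Answer the $j$th call by the formulas of Step 1, with $A_i^{(m)},Y_i^{(m)}$ in place of $A^{(m)},Y^{(m)}$, where $i=\min\{j,2m\}$. These involve only vectors already chosen. They again define nonexpansive mappings of $H$, because each summand is nonexpansive and fixes the corresponding truncation of $\bar x^{(m)}$.

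With probability at least $1-\varepsilon$, (14) holds for all $m$ and $j\le2m$. On this event, Lemma 9(iv) shows that every simulated answer is the true value of $T_1$ and $T_2$. The simulated run is then the true run.

For $N\le m<j\le2m$, (14) and $\langle x^*,e_j^{(m)}\rangle\ge\beta_m/\kappa_m$ give $\langle x^*-z_N,e_j^{(m)}\rangle\ge\beta_m/(2\kappa_m)$. There are $m$ such indices $j$, so

$$\|z_N-x^*\|\ge\frac{\sqrt m\,\beta_m}{2\kappa_m}=\frac{\theta_m\bar r_m}{16}.\qquad∎$$

Fix $\mu$, $\tau$ and $R$, and let $\mathcal P(\psi)$ be the class of problems that satisfy (A1) and (A2) with these constants and have modulus $\psi$.

**Corollary 13** *Let $H$ be separable and infinite-dimensional, and let $\psi$ be a gauge with $\psi(t)\ge13t$.*

*(i) Let $\mathcal E_N$ be the infimum, over deterministic methods using $N$ evaluations, of the worst-case error on $\mathcal P(\psi)$. Then*

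$$\frac1{208}\min\{r_N,R\}\le\mathcal E_N\le\frac{72}\tau\min\{r_N,R\}.$$

*(ii) For every deterministic method there is one problem in $\mathcal P(\psi)$ on which, for all $N\ge1$,*

$$\|z_N-x^*\|\ge\frac{\min\{r_N,R\}}{300\,(3+\log_2N)}.$$

*(iii) For every deterministic method and every positive sequence $\delta_N\to0$, there is a problem in $\mathcal P(\psi)$ on which the error is not $O(\delta_Nr_N)$.*

*For randomized methods the lower bounds hold with any prescribed probability less than one.*

**Proof:** The upper bound follows from Theorem 10 with $\sigma=R$ and from $\|z_N-x^*\|\le2R$.

For the lower bounds, apply Theorem 12 to the gauge $\psi/13$. Replacing $F=I$ by $I/\mu$ does not change $x^*$. With $x_0=0$ and $p=x^*$, the problem then belongs to $\mathcal P(\psi)$ by Lemma 6(ii). By Lemma 5, $r_m(\psi/13)\ge r_m(\psi)/13$. It remains to choose the nonzero $\theta_m$.

For (i), take $\theta_N=1$. For (ii), take $\theta_{2^i}=1/(i+2)$ for $i\ge0$, and use $m=2^i\in[N,2N)$, for which $r_m\ge r_N/\sqrt2$. For (iii), choose $N_1<N_2<\cdots$ with $\delta_{N_i}\le4^{-i}$, and take $\theta_{N_i}=2^{-i}$. ∎

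**Remark 14** Consider a scheme whose $n$th step evaluates each of $T_1,\dots,T_{m_n}$ once, with prescribed $m_n\to\infty$. Both (2) and the scheme of Theorem 2 are of this kind. Within $N$ evaluations it completes $n(N)=o(N)$ steps. On the problems of Theorem 12 only $T_1$ and $T_2$ carry information, so these steps amount to at most $2n(N)$ calls.

For a Hölder gauge with $\psi(t)\ge13t$, its worst-case error is therefore at least a constant times $n(N)^{-\gamma/(4-2\gamma)}$. The ratio of this to the bound (11) tends to infinity. For (2) we have $n(N)=O(\sqrt N)$. Its worst-case error is thus at least of order $N^{-\gamma/(8-4\gamma)}$ for all choices of $\omega_k$ and $\lambda_n$, while (3) attains $N^{-\gamma/(4-2\gamma)}$.

Smaller denominators than $\sqrt k$ in $\rho$ would make hypothesis (6) weaker. The next result shows that denominators of smaller order are impossible if, as in (11), the constant is independent of $\psi$.

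**Theorem 15** *Let $\dim H\ge2$, $R>0$ and $1\le w_1\le w_2\le\cdots$. Suppose that a deterministic method, after $N$ evaluations of individual mappings, satisfies $\|z_N-x^*\|\le c\,r_N(\psi)$ for every $N$, every gauge $\psi$, and every nonexpansive family with $F=I$, $\|x^*\|\le R$ and*

$$\operatorname{dist}(x,C)\le\psi\big(\sup_kd_k(x)/w_k\big),\quad\forall x\in H.$$

*Then $w_{N+1}\ge\sqrt N/(2c)$ for every $N$.*

**Proof:** Run the method with all $T_k=I$. Some index $k\le N+1$ is not used in the first $N$ evaluations. Choose a unit vector $e\perp z_N$, and replace this $T_k$ by the projection onto $\{x:\langle x,e\rangle\ge R\}$.

The output $z_N$ is unchanged, and now $x^*=Re$. Since $\operatorname{dist}(x,C)=2d_k(x)$, the error bound holds with $\psi(t)=2w_{N+1}t$. For this gauge, $r_N=2w_{N+1}R/\sqrt N$. Hence $R\le\|z_N-x^*\|\le2c\,w_{N+1}R/\sqrt N$. ∎

Finally, as in [7], the convergence theorem passes to strict pseudo-contractions.

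**Theorem 16** *Let $S_k:H\to H$ be $\nu_k$-strict pseudo-contractions with $C=\bigcap_kFix(S_k)\ne\emptyset$, and assume (A2). Apply (3) to $T_k=\nu_kI+(1-\nu_k)S_k$. Then the problem has a modulus, and both conclusions of Theorem 10 hold for the solution of $VI(C,F)$.*

**Proof:** Each $T_k$ is nonexpansive and has the same fixed points as $S_k$ [7, Lemma 12]. So (A1) holds, and Lemma 6 and Theorem 10 apply. ∎
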